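\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{problem}[theorem]{Problem}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dm}{\diamond}
\newcommand{\one}{\mathbf{1}}
\newcommand{\TV}{\operatorname{\mathsf{TV}}}
\newcommand{\Var}{\operatorname{\mathsf{Var}}}

\title{Cluster expansion at every activity: Optimal detection of\\ planted matchings in weighted and inhomogeneous graphs}
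\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A matching hidden in a random graph can be detected through the repulsion between its edges. Wee and Mao showed that, for a monomer-dimer matching of small activity planted in an Erd\H{o}s--R\'enyi graph at the critical density, the log-likelihood ratio is an affine function of the signed wedge count up to an error of order $n^{-1/4}$. We remove the restriction on the activity, identify the next term, and reduce the error to $n^{-1/2}$. This is a special case of a finite-sample approximation of the likelihood ratio that allows arbitrary edge-dependent weight distributions. It holds on the complete graph at every activity, and on every host graph whose activities have bounded sums at the vertices. We deduce an explicit asymptotically optimal test, the detection threshold, and the limit laws, which in general have both a Gaussian and a Poisson part. The main tool is a multilinear cluster expansion centered at the true activity.
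\end{abstract}

\tableofcontents

\section{Introduction}

A planted model describes a network as a combinatorial object observed through noise, and the first question about it is whether the object leaves a detectable trace. For a clique or a community, the trace is a dense spot. A matching creates no dense spot. It differs from a set of independent random edges only because its edges avoid each other. This paper determines how much information that constraint carries.

\subsection{Planted matching}

Wee and Mao \cite{WM25} draw a matching $M$ of $K_n$ with probability proportional to $\lambda^{|M|}$ and add it to $G(n,p)$. They test the result against the graph $G(n,q)$ of the same edge density. Let $L$ be the likelihood ratio, and put
\begin{equation}\label{eq:er}
\eps=\frac{\EE|M|}{\binom n2},\qquad q=p+\eps(1-p),\qquad \beta=\frac{\eps}{q},\qquad \sigma_n^2=3\binom n3\beta^4q^2(1-q)^2 .
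\end{equation}
Their main result \cite[Theorem 2.11]{WM25} assumes $p\sqrt n\to\theta>0$ and $\lambda=1/(\zeta n)$ with a constant $\zeta\ge60$. It states that, under the null,\footnote{The wedge term is printed with a plus sign in that theorem. The minus sign is the one derived in \cite[Lemma E.7]{WM25}.}
\begin{equation}\label{eq:wm}
\log L=-\tfrac12\sigma_n^2-\beta^2\check P_2+O_\PP(n^{-1/4}),
\end{equation}
where $\check P_2$ is the signed wedge count. The condition on $\zeta$ confines the matching to less than $2\%$ of the vertices. Removing it, and treating inhomogeneous background graphs, are posed there as open directions.

We prove that for every $\lambda\in(0,\infty]$ and every $p$ with $\sigma_n=O(1)$ and $\beta\to0$,
\begin{equation}\label{eq:new}
\log L=-\tfrac12\sigma_n^2-\beta^2\check P_2+\beta^3\big(2\check S_3+\check P_3\big)+O_\PP\big(n^{-1/2}+\beta^2\big).
\end{equation}
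Here $\check S_3$ and $\check P_3$ are the signed counts of stars and paths with three edges. The error is $O_\PP(n^{-1/2})$ whenever $\EE|M|\ge n^{3/4}$. The cubic term shows that the rate in \eqref{eq:wm} is exact.

We obtain \eqref{eq:new} from a result about a larger model. The matching may live on a general host graph, and each edge carries an observation with its own planted and unplanted distributions. Let $y_e$ be the change in the probability of $\{e\in M\}$ caused by seeing the observation on $e$ alone, and let $c_{ef}$ be a normalized covariance of the events $\{e\in M\}$ and $\{f\in M\}$. Informally, our main theorem says that throughout the critical window
\begin{equation}\label{eq:informal}
L\approx\prod_e\Big(1+y_e\sum_{f<e}c_{ef}y_f\Big).
\end{equation}
This has the following consequences.
\begin{itemize}
\item Thresholding the product gives an asymptotically optimal test. If each edge is unlikely to be planted, the product can be computed in one pass over the edges.
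\item The detection threshold is governed by the single quantity $\sum_v(\sum_{e\ni v}\Var y_e)^2$.
\item The limit of $\log L$ need not be Gaussian. For identically distributed weights on $K_n$, we find all possible limits, with no assumption on the activity or on the weight distributions.
\end{itemize}

\subsection{Cluster expansion}

The expansion in \cite{WM25} is a series around activity zero, so it needs $\lambda n$ to be small. We change it in two ways. First, we expand around the true activity, so that the small parameter is the information available at a vertex. Second, we take the logarithm in the algebra of multilinear polynomials, where clusters with a repeated edge vanish. A martingale argument then converts the multilinear exponential into the ordinary product \eqref{eq:informal}. On the complete graph, an exact identity represents every activity, including $\lambda=\infty$, as a concentrated mixture of expansions around zero.

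\subsection{Related work}

\paragraph{Planted matchings in random graphs}
The closest work is \cite{WM25}. For perfect matchings, asymptotic log-normality of $L$ is implicit in Janson \cite{Jan94a}. Gao and Sato \cite{GS13} study the number of matchings of a given size. Addario-Berry, Angel, Lugosi, R\'acz and Schramm \cite{AALRS26} locate the threshold $p\asymp n^{-1/2}$ for planted perfect matchings and spanning trees. Villani and Yang \cite{VY26} find the corresponding threshold for perfect matchings in hypergraphs. All these detection results concern homogeneous unweighted models. General weights have been studied for the recovery problem \cite{MMX21,DWXY23}.

\paragraph{Monomer-dimer expansions}
We use the recursion and the real-rootedness theorem of Heilmann and Lieb \cite{HL72}. The contraction of that recursion at every activity underlies the algorithm of \cite{BGKNT07}; see also \cite{Qui23} for decay of correlations. We apply the contraction in a normed algebra of polynomials. The Gaussian representation of the partition function is also known \cite{ACM14}. Koehler and Leung \cite{KL26} exploit cancellations in cluster expansions with centered random weights to locate zeros of permanents and hard-core partition functions. Their guiding heuristic replaces a permanent by a monomer-dimer model of small activity, which is close in spirit to Lemma~\ref{lem:mix}.

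\paragraph{Asymptotic distributions of log-likelihood ratios}
The idea that unions of disjoint wedges dominate the orthogonal decomposition of $L$ is Janson's \cite{Jan94a,Jan94b}. Our proof of the limit law follows the martingale method for infinitely divisible limits of Brown and Eagleson \cite{BE71}. Such limits also occur in the detection of sparse mixtures \cite{Ing97}.

\subsection{Notation}

For a vector $x$ indexed by edges and an edge set $S$, let $x_S=\prod_{e\in S}x_e$. We write $e\sim f$ if $e$ and $f$ are distinct edges with a common vertex. A \emph{fractional matching} is a vector $w\ge0$ with $\sum_{e\ni v}w_e\le1$ for all $v$. For $A\sim G(n,q)$, the signed count $\check H$ is the sum of $\prod_{e\in H'}(A_e-q)$ over the copies $H'$ of $H$ in $K_n$. The falling factorial is $(n)_j$. Unless stated otherwise, $C$ is a constant depending only on the parameters $\Lambda$, $B$ and $t$ introduced below, and it may change from line to line.

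\section{Main results for detecting a planted matching}

\subsection{Problem formulation}

\begin{definition}[The monomer-dimer model]
Let $G=(V,E)$ be a simple graph on $n\ge4$ vertices, with activities $\lambda_e>0$. The random matching $M$ of $G$ has probability proportional to $\prod_{e\in M}\lambda_e$. If all activities equal $\lambda$, the value $\lambda=\infty$ denotes a uniform maximum matching. We put $\eps_e=\PP(e\in M)$ and $\eps_*=\max_e\eps_e$.
\end{definition}

\begin{assumption}\label{asm}
One of the following holds.
\begin{itemize}
\item[(A)] The graph $G$ is arbitrary, and $\sum_{e\ni v}\lambda_e\le\Lambda$ for all $v$, where $\Lambda$ is any constant.
\item[(B)] Either $G=K_n$ with any common activity $\lambda=\lambda_n\in(0,\infty]$, or $G=K_{n/2,n/2}$ with $\lambda=\infty$.
\end{itemize}
\end{assumption}

\begin{problem}[Detection with equal marginals]
For each edge $e$, let $P_e$ and $Q_e$ be probability measures on a common space. Under $\cP$, the observations $Y_e$ are independent given $M$, with law $P_e$ if $e\in M$ and $Q_e$ otherwise. Under $\cQ$, they are independent with laws $\bar Q_e=\eps_eP_e+(1-\eps_e)Q_e$. We test $\cQ$ against $\cP$, and write $L=d\cP/d\cQ$.
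\end{problem}

The model of \cite{WM25} is the case $G=K_n$, $P_e=\mathrm{Bernoulli}(1)$, $Q_e=\mathrm{Bernoulli}(p)$. The \emph{risk} of a test is the sum of its two error probabilities. The least possible risk is $1-\TV(\cP,\cQ)$. Expectations involving the observations are taken under $\cQ$.

Define the scores and their variances by
\[
y_e=\eps_e\Big(\frac{dP_e}{d\bar Q_e}(Y_e)-1\Big)\in[-\eps_e,1-\eps_e],\qquad b_e=\EE y_e^2 .
\]
Under $\cQ$ the scores are independent and centered. The signal strength $\Delta$ and the error parameter $\delta$ are given by
\begin{equation}\label{eq:delta}
\delta_v=\sum_{e\ni v}b_e,\qquad \Delta=\sum_v\delta_v^2,\qquad \delta=n^{-1/2}+\max_v\delta_v .
\end{equation}
If the $\delta_v$ are comparable and $\Delta=O(1)$, then $\delta=O(n^{-1/2})$.

\subsection{General weights and the optimal test}

Put $\chi_e=(\one\{e\in M\}-\eps_e)/(\eps_e(1-\eps_e))$. The \emph{covariance kernel} and the \emph{wedge kernel} are
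\[
c_{ef}=\EE[\chi_e\chi_f]\,\one\{e\ne f\},\qquad c^\wedge_{ef}=-\one\{e\sim f\}.
\]
Note that $c_{ef}=-1/((1-\eps_e)(1-\eps_f))$ if $e\sim f$. Fix any ordering of the edges and define
\[
\cE=\prod_e\Big(1+y_e\sum_{f<e}c_{ef}y_f\Big),\qquad T_2=\sum_{f<e}c_{ef}y_ey_f,\qquad \sigma^2=\sum_{f<e}c_{ef}^2b_eb_f .
\]

\begin{theorem}\label{thm:prod}
Suppose Assumption~\ref{asm} holds and $\Delta\le B$. Then, for every $n$,
\[
\EE\min\{1,(L-\cE)^2\}\le C\delta ,
\]
and the test $\one\{\cE>1\}$ has risk at most $1-\TV(\cP,\cQ)+C\sqrt\delta$. Both statements hold with $c^\wedge$ in place of $c$ if $\delta$ is replaced by $\delta+\eps_*$.
\end{theorem}

With the wedge kernel, $\cE$ is computed from the scores in $O(n+|E|)$ operations by keeping a running sum at each vertex. When $\eps_*$ is not small, disjoint edges matter too. For example, on a disjoint union of three-edge paths with $\lambda=1$, the two end edges of a path have $c_{ef}=25/36$.

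When the scores are small, we can expand $\log L$ to higher accuracy. Let $T_3=\sum_{|S|=3}c_Sy_S$, with the following coefficients. In case (A), $c_S=\EE\chi_S$. In case (B), $c_S$ equals $2$ for a star or a triangle, $1$ for a path, and $0$ otherwise. If both cases apply, either choice may be used.

\begin{theorem}\label{thm:log}
Suppose Assumption~\ref{asm} holds, $\Delta\le B$, and $|y_e|\le\beta\le1$ for all $e$. Put $\tau=\sum_{f<e}\EE(c_{ef}y_ey_f)^4$. Then $\EE T_3^2\le C\delta$, $\tau\le C\beta^4$, and
\[
\EE\min\big\{1,\ |\log L+\tfrac12\sigma^2-T_2-T_3|\big\}\le C\big(\sqrt\tau+\beta\sqrt\delta+\delta\big).
\]
The same holds with $c^\wedge$ in the definitions of $T_2$, $\sigma^2$ and $\tau$, if $C\sqrt{\eps_*}$ is added to the right-hand side.
\end{theorem}

\subsection{Limit laws and the detection threshold}

Define the measure
\[
\Gamma_n(dx)=\sum_{f<e}x^2\,\cQ(c_{ef}y_ey_f\in dx),
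\]
which has total mass $\sigma^2$. The variable $1+c_{ef}y_ey_f$ is the likelihood ratio of the pair $(Y_e,Y_f)$, and $c$ is bounded by Proposition~\ref{prop:main}(i). Hence $\Gamma_n$ is supported on an interval $[-1,C]$ that depends only on $\Lambda$.

For a finite measure $\Gamma$ on such an interval, put $a=\Gamma(\{0\})$. Let $N\sim\cN(0,1)$, and let $\Pi$ be an independent Poisson process of intensity $x^{-2}\Gamma(dx)$ on $\{x\ne0\}$. Define
\[
L_\Gamma=e^{\sqrt aN-a/2}\,\lim_{r\downarrow0}\ \exp\Big(-\int_{|x|>r}\frac{\Gamma(dx)}{x}\Big)\prod_{x\in\Pi,\ |x|>r}(1+x).
\]
The limit exists because the expression is a mean-one martingale as $r$ decreases, with second moment at most $e^{\Gamma(\mathbb R)}$.

\begin{theorem}\label{thm:limit}
Suppose Assumption~\ref{asm} holds, $\Delta=O(1)$, $\delta\to0$, and $\Gamma_n\to\Gamma$ weakly. Then $L$ converges in distribution to $L_\Gamma$ under $\cQ$, and
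\[
1-\TV(\cP,\cQ)\longrightarrow\EE\min\{1,L_\Gamma\}.
\]
The limit of $\log L$ is Gaussian if and only if $\tau\to0$. In that case it is $\cN(-s^2/2,s^2)$ with $s=\lim\sigma$, and the limiting risk is $2\Phi(-s/2)$, where $\Phi$ is the standard Gaussian distribution function.
\end{theorem}

\begin{theorem}\label{thm:thr}
Suppose Assumption~\ref{asm} holds, and that as $n\to\infty$,
\[
\max_v\delta_v^2=o(1+\Delta),\qquad \sum_eb_e^2=O\Big(\sum_{f<e,\ f\sim e}b_eb_f\Big).
\]
Then $\TV(\cP,\cQ)\to0$ if and only if $\Delta\to0$, and $\TV(\cP,\cQ)\to1$ if and only if $\Delta\to\infty$.
\end{theorem}

The two conditions say that $\Delta$ is carried neither by a single vertex nor by isolated edges.

\subsection{The complete graph at every activity}

In this subsection $G=K_n$ and $\lambda=\lambda_n\in(0,\infty]$ is arbitrary. We begin with the precise form of \eqref{eq:new}.

\begin{corollary}\label{cor:er}
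In the Erd\H{o}s--R\'enyi model \eqref{eq:er}, let $p\in[0,1)$ and $\sigma_n^2\le B$. Then $\beta\le C\sqrt n/\EE|M|$ and
\[
\EE\min\Big\{1,\ \big|\log L+\tfrac12\sigma_n^2+\beta^2\check P_2-\beta^3(2\check S_3+\check P_3)\big|\Big\}\le C\big(n^{-1/2}+\beta^2\big),
\]
where $C$ depends only on $B$.
\end{corollary}

\begin{corollary}\label{cor:iid}
Let $(P_e,Q_e)=(P,Q)$ be any pair of distributions, depending on $n$ but not on $e$. Write $b=b_e$.
\begin{itemize}
\item[(i)] $\TV(\cP,\cQ)\to0$ if and only if $n^3b^2\to0$, and $\TV(\cP,\cQ)\to1$ if and only if $n^3b^2\to\infty$.
\item[(ii)] Suppose $n^3b^2/2\to s^2\in(0,\infty)$ and the probability measures $b^{-1}x^2\cQ(y_e\in dx)$ converge to $\pi$. Then Theorem~\ref{thm:limit} applies with $\Gamma=s^2\,\mathrm{Law}(-UU')$, where $U$ and $U'$ are independent with law $\pi$.
\item[(iii)] Every $s>0$ and every probability measure $\pi$ on $[0,1]$ occur, already for $\lambda=\infty$.
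\end{itemize}
\end{corollary}

Here are three examples. In the last two we assume $2\EE|M|/n\to\gamma\in(0,1]$.
\begin{itemize}
\item \emph{Small matchings.} In \eqref{eq:er}, let $\sigma_n\to s>0$ and $\beta\to\beta_0>0$, so that $\EE|M|\asymp\sqrt n$. Then $L$ converges to $e^{s^2/\beta_0^2}(1-\beta_0^2)^N$, where $N$ is Poisson with mean $s^2/\beta_0^4$.
\item \emph{Gaussian weights.} Let $Q=\cN(0,1)$ and $P=\cN(m,1)$, with $m^2=\frac12\log n+u$ and $u$ fixed. The limiting risk is $2\Phi(-\gamma^2e^u/(2\sqrt2))$.
\item \emph{Inhomogeneous graphs.} Let unplanted edges appear with probabilities $f(i/n,j/n)/\sqrt n$, where $f$ is positive, symmetric and continuous on $[0,1]^2$. The limiting risk is $2\Phi(-s/2)$, with $s^2=\frac{\gamma^4}2\int_0^1(\int_0^1f(x,y)^{-1}dy)^2dx$.
\end{itemize}

The companion result \cite[Theorem 2.7]{WM25}, for equal ambient densities, also extends to every activity.

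\begin{proposition}\label{prop:amb}
Fix $p\in(0,1)$. Let $\tilde L$ be the likelihood ratio of $M\cup G(n,p)$ against $G(n,p)$. For $A\sim G(n,p)$,
\[
\log\tilde L=-\frac12\binom n2\eps^2\,\frac{1-p}p+\frac\eps p\sum_e(A_e-p)+O_\PP(n^{-1/2}).
\]
\end{proposition}

\section{Cluster expansion at every activity}

This section sets up the expansion and states its properties. The proofs are in Appendix~\ref{app:ce}. Here and in that appendix, the $b_e$ may be any nonnegative numbers, with $\Delta$ and $\delta$ defined by \eqref{eq:delta}.

\subsection{The likelihood ratio as a multilinear polynomial}

Let $\cA$ be the space of multilinear polynomials $F=\sum_{S\subset E}F_Sz_S$. Give it the commutative product
\[
z_S\dm z_{S'}=z_{S\cup S'}\one\{S\cap S'=\emptyset\}.
\]
Exponentials, logarithms and inverses of elements of $\cA$ refer to this product. Their series are finite, since elements with zero constant term are nilpotent. For $t\ge1$ put
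\[
\|F\|_t^2=\sum_St^{|S|}F_S^2\,b_S .
\]
Then $\|F\|_1^2=\EE F(y)^2$. Applying Cauchy--Schwarz to each coefficient of a product gives
\begin{equation}\label{eq:wick}
\|F\dm F'\|_t\le\|F\|_{2t}\|F'\|_{2t},\qquad\text{and}\qquad
\frac{\|F\dm F'\|_t}{\sqrt{(i+j)!}}\le\frac{\|F\|_t}{\sqrt{i!}}\frac{\|F'\|_t}{\sqrt{j!}},
\end{equation}
where the second bound is for $F$ and $F'$ homogeneous of degrees $i$ and $j$.

We have $dP_e/d\bar Q_e=1+y_e/\eps_e$ and $dQ_e/d\bar Q_e=1-y_e/(1-\eps_e)$. Therefore the likelihood ratio is the value at $z=y$ of
\begin{equation}\label{eq:L}
L(z)=\EE\prod_e(1+\chi_ez_e)
=\exp\Big(-\sum_e\frac{z_e}{1-\eps_e}\Big)\dm\sum_J\PP(J\subset M)\prod_{e\in J}\frac{z_e}{\eps_e(1-\eps_e)} .
\end{equation}
This polynomial has no linear term, and it depends only on the law of $M$.

\subsection{Bounded and unbounded activities}

For activities $\lambda_e\ge0$ and $U\subset V$, let $Z_U(z)=\sum_J\prod_{e\in J}(\lambda_e+z_e)$, where $J$ runs over the matchings of $G[U]$. Define the cluster coefficients $\phi(S)$ by
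\[
\log\frac{Z_V(z)}{Z_V(0)}=\sum_{S\ne\emptyset}\phi(S)z_S .
\]

\begin{lemma}\label{lem:ce}
Suppose $\sum_{e\ni v}\lambda_e\le\Lambda$ for all $v$, and put $\eta=1/(8(1+\Lambda)^2)$. For every fractional matching $w$ and every edge $e$,
\[
\sum_{S\ni e}|\phi(S)|\,\eta^{|S|-1}w_{S\setminus e}\le4 .
\]
\end{lemma}

In case (B) the sums of activities can be unbounded. The next lemma reduces this case to activity zero.

\begin{lemma}\label{lem:mix}
In case (B), write $\eps=\eps_e$. There is a positive random variable $\Theta$ with $\PP(J\subset M)=\eps^{|J|}\EE\Theta^{|J|}$ for every matching $J$ of $G$. Moreover, for absolute constants $C,c_0>0$,
\[
\PP(|\Theta-1|>x)\le Ce^{-c_0nx^2}\quad(0\le x\le1),\qquad
\EE[\Theta^j;\Theta>2]\le C^{j+1}e^{-c_0n}\quad(0\le j\le n/2).
\]
\end{lemma}

\subsection{Truncation of the expansion}

Call a symmetric kernel $k=(k_{ef})$ with zero diagonal \emph{admissible} if $\sum_f|k_{ef}|w_f\le C_\Lambda$ for all edges $e$ and all fractional matchings $w$. The constant $C_\Lambda$ may depend only on $\Lambda$. The wedge kernel is admissible. Put
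\[
W_k=\exp\Big(\sum_{f<e}k_{ef}z_ez_f\Big)\in\cA .
\]

\begin{proposition}\label{prop:main}
Suppose Assumption~\ref{asm} holds.
\begin{itemize}
\item[(i)] The kernel $c$ is admissible, and $\max|c_{ef}-c^\wedge_{ef}|\le C_\Lambda(\eps_*+1/n)$.
\end{itemize}
Suppose also that $\Delta\le B$, $t\ge1$, and $\delta$ is sufficiently small in terms of $\Lambda,B,t$.
\begin{itemize}
\item[(ii)] The coefficients of $T_3$ satisfy $|c_S|\le C$, and $\sum_{S\supset D}|c_S|b_{S\setminus D}\le C\delta$ for every edge set $D$ with $0\le|D|\le2$. In particular $\|T_3\|_t^2\le C\delta$.
\item[(iii)] We have $\|L\|_t\le C$ and $\|L-W_c\dm(1+T_3)\|_t\le C\delta$. With $c^\wedge$ in place of $c$, the last bound is $C(\delta+\sqrt{\eps_*})$.
\end{itemize}
\end{proposition}

\section{First few terms of the log-likelihood ratio}\label{sec:few}

At activity zero, $Z_V(z)$ is the sum of $z_J$ over matchings $J$. Taking its logarithm gives $\phi(\{e\})=1$ and $\phi(\{e,f\})=c^\wedge_{ef}$. For $|S|=3$ it gives
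\[
\phi(S)=\one\{S\text{ is a matching}\}-\#\{\text{pairs of disjoint edges in }S\}+2 .
\]
These are the coefficients of $T_3$ in case (B). The table lists the nonzero terms on $K_n$ in the critical window, where $b\asymp n^{-3/2}$.

\begin{center}
\begin{tabular}{lccc}
\toprule
Cluster & $\phi$ & Number of copies & Order of the variance\\
\midrule
wedge & $-1$ & $\sim n^3/2$ & $1$\\
three-edge star & $2$ & $\sim n^4/6$ & $n^{-1/2}$\\
three-edge path & $1$ & $\sim n^4/2$ & $n^{-1/2}$\\
triangle & $2$ & $\sim n^3/6$ & $n^{-3/2}$\\
\bottomrule
\end{tabular}
\end{center}

The constant $-\sigma^2/2$ does not appear in the table. In \cite{WM25} it comes from cancellations among trees with repeated edges. Here it comes from the quadratic variation of the martingale whose sum is $T_2$.

The table also identifies the remainder in \eqref{eq:wm}. Suppose $p\sqrt n\to\theta>0$ and $2\EE|M|/n\to\gamma>0$, so that $\sigma_n\to s=\gamma^2/(\sqrt2\theta)$. When $q\to0$ and $nq\to\infty$, the standardized signed counts of distinct fixed trees converge to independent standard Gaussians \cite[Theorem 1]{Jan94b}. Corollary~\ref{cor:er} therefore gives
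\[
n^{1/4}\big(\log L+\tfrac12\sigma_n^2+\beta^2\check P_2\big)\overset{d}{\longrightarrow}\cN\big(0,\tfrac76(\sqrt2s)^3\big).
\]

\section{Concluding remarks and future directions}

In the critical window, the correlations between pairs of edges determine the optimal test and its limiting risk. The wedge count and the Gaussian limit are the special case in which the edge marginals and the scores are both small.

Some restriction like Assumption~\ref{asm} is necessary. On an even cycle with $\lambda=\infty$, let $P_e$ and $Q_e$ be Bernoulli with parameters $\frac12\pm n^{-1/3}$. Then $\Delta\to0$. Yet given $M$, the alternating sum of the observations has mean $\pm n^{2/3}$ and variance $O(n)$, so $\TV(\cP,\cQ)\to1$. It would be interesting to know for which other host graphs Theorem~\ref{thm:prod} holds at $\lambda=\infty$. We also do not describe the fluctuations of $\log L$ when $\Delta\to\infty$.

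\appendix

\section{Proofs for the cluster expansion}\label{app:ce}

\subsection{Convergence at bounded activity}

\begin{proof}[Proof of Lemma~\ref{lem:ce}]
The seminorm $|F|=\sum_S|F_S|\eta^{|S|}w_S$ satisfies $|F\dm F'|\le|F||F'|$. For $v\in U$, let $r_{U,v}=Z_{U-v}\dm Z_U^{-1}$, and let $\bar r_{U,v}$ be its constant term. Splitting matchings according to the partner of $v$ gives the Heilmann--Lieb recursion
\begin{equation}\label{eq:HL}
r_{U,v}^{-1}=1+\sum_{u\in U:\,uv\in E}(\lambda_{uv}+z_{uv})\dm r_{U-v,u}.
\end{equation}
In particular $1/(1+\Lambda)\le\bar r_{U,v}\le1$.

Put $a=1/(2(1+\Lambda))$, so that $\eta=a^2/2$. We show by induction on $|U|$ that $|r_{U,v}/\bar r_{U,v}-1|\le a$. This is trivial for $|U|=1$. By \eqref{eq:HL}, we have $\bar r_{U,v}r_{U,v}^{-1}=1+F$, where
\[
F=\bar r_{U,v}\sum_u\big[\lambda_{uv}(r_{U-v,u}-\bar r_{U-v,u})+z_{uv}\dm r_{U-v,u}\big].
\]
The constant term of \eqref{eq:HL} gives $\bar r_{U,v}\sum_u\lambda_{uv}\bar r_{U-v,u}=1-\bar r_{U,v}\le1-2a$. So the induction hypothesis yields
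\[
|F|\le(1-2a)a+2\eta=a-a^2\le\frac a{1+a}.
\]
Hence $|(1+F)^{-1}-1|\le|F|/(1-|F|)\le a$, which closes the induction. Thus $|r_{U,v}|\le2$ for all $U$ and $v$.

For $e=uv$ we have $Z_V=Z_V|_{z_e=0}+z_eZ_{V-u-v}$. Taking logarithms and using $z_e\dm z_e=0$ gives
\[
\sum_{S\ni e}\phi(S)z_{S\setminus e}=(r_{V,u}\dm r_{V-u,v})\big|_{z_e=0}.
\]
The right-hand side has seminorm at most $4$.
\end{proof}

\subsection{The mixture representation}

\begin{proof}[Proof of Lemma~\ref{lem:mix}]
Let $m_j$ be the probability that $M$ contains a given matching with $j$ edges. We first write $m_j=\EE\omega^{-2j}$ for a positive random variable $\omega$.

On $K_n$, put $h=\lambda^{-1/2}$ and let $N\sim\cN(0,1)$. The partition function of $K_r$ is $\sum_i\binom r{2i}(2i-1)!!\lambda^i=\lambda^{r/2}\EE(h+N)^r$. Therefore $m_j=\EE(h+N)^{n-2j}/\EE(h+N)^n$. Fold the negative half-line onto the positive one in both integrals. Since $n-2j$ and $n$ have the same parity, we obtain $m_j=\EE\omega^{-2j}$, where $\omega$ has density on $(0,\infty)$ proportional to
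\[
x^ne^{-x^2/2}\cosh(hx)\quad(n\text{ even}),\qquad x^ne^{-x^2/2}\,\frac{\sinh(hx)}h\quad(n\text{ odd}).
\]
The case $\lambda=\infty$ is the limit $h\to0$. On $K_{n/2,n/2}$ we have $m_j=1/(n/2)_j$, and we take the density proportional to $x^{n+1}e^{-x^2}$.

In all cases the log-density has second derivative at most $-1$. For the hyperbolic cosine this uses $h^2/\cosh^2(hx)\le x^{-2}$. A density with this property satisfies $\PP(|\omega-\EE\omega|>x)\le2e^{-x^2/2}$, by the Bakry--\'Emery criterion and Herbst's argument \cite[Chapter 5]{Led01}. Set $\Theta=1/(\eps\omega^2)$, so that $\EE\Theta=1$.

Next we show that
\begin{equation}\label{eq:mom}
\EE\Theta^j\le e^{2j}\qquad(0\le j\le n/2).
\end{equation}
The matching generating polynomial of a graph has only real zeros \cite{HL72}. So $|M|$ is distributed as a sum of independent Bernoulli variables, and $\EE(|M|)_j\le(\EE|M|)^j$. This also holds for $\lambda=\infty$, where $|M|$ is constant. On $K_n$, the bound $(n)_r\ge(n/e)^r$ now gives $m_j=2^j\EE(|M|)_j/(n)_{2j}\le(e^2\eps)^j$. On $K_{n/2,n/2}$, the same bound gives $m_j\le(e\eps)^j$. This proves \eqref{eq:mom}.

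By Jensen's inequality, $\EE\omega\ge\eps^{-1/2}\ge\sqrt{n/2}$. Put $a=\eps(\EE\omega)^2$, so that $a\Theta=(\EE\omega/\omega)^2$. For $0\le x\le1$,
\[
\PP(|a\Theta-1|>x)\le\PP(|\omega/\EE\omega-1|>x/4)\le2e^{-nx^2/64}.
\]
Together with Cauchy--Schwarz and \eqref{eq:mom} for $j=2$, this gives
\[
1=a^{-1}\EE[a\Theta;a\Theta\le2]+\EE[\Theta;a\Theta>2]=a^{-1}\big(1+O(n^{-1/2})\big)+O(e^{-n/128}).
\]
Thus $a=1+O(n^{-1/2})$ for large $n$. The first tail bound follows, since it is trivial when $nx^2$ is bounded. For $j\le n/4$, the second follows from Cauchy--Schwarz and \eqref{eq:mom}. For $j>n/4$, it follows from $e^{2j}\le e^{3j}e^{-n/4}$.
\end{proof}

\subsection{Dropping clusters with four or more edges}

In this subsection $\Delta\le B$, and $\delta$ is sufficiently small in terms of $\Lambda,B,t$. For $e=uv$ put $h_e=\max(\delta_u,\delta_v)$ and $w_e=b_e/h_e$, with $0/0=0$. Both $w$ and $b/\delta$ are fractional matchings. Moreover,
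\begin{equation}\label{eq:hw}
\sum_ew_eh_e^2\le\sum_{uv\in E}b_{uv}(\delta_u+\delta_v)=\Delta,\qquad
b_S\le\delta^{|S|-2}\,w_S\sum_{e\in S}h_e^2\quad(|S|\ge2).
\end{equation}
For an admissible kernel $k$, put $s_e=\sum_f|k_{ef}|b_f$ and $\sigma^2(k)=\sum_{f<e}k_{ef}^2b_eb_f$. Test admissibility against a single edge, against $b/\delta$, and against $w$. Using \eqref{eq:hw}, we get
\begin{equation}\label{eq:s}
|k_{ef}|\le C_\Lambda,\qquad s_e\le C_\Lambda\delta,\qquad\sum_eb_es_e\le C_\Lambda\Delta,\qquad\sigma^2(k)\le C_\Lambda\Delta\max|k_{ef}| .
\end{equation}
Let $\partial_J$ denote differentiation in all the variables $z_e$ with $e\in J$.

\begin{lemma}\label{lem:W}
For admissible kernels $k$ and $k'$,
\[
\|W_k-W_{k'}\|_t^2\le C\max|k_{ef}-k'_{ef}|,\qquad\|\partial_eW_k\|_t^2\le C\delta,\qquad\|\partial_JW_k\|_t\le C\quad(0\le|J|\le3).
\]
\end{lemma}

\begin{proof}
The polynomial $W_k$ is the multilinear part of the ordinary exponential of $\sum_{f<e}k_{ef}z_ez_f$. Substitute $z_e=\sqrt{tb_e}\,g_e$, with independent standard complex Gaussians $g_e$. Distinct monomials in the $g_e$ are orthogonal. So $\|W_k\|_t^2$ is at most the second absolute moment of the ordinary exponential.

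Let $\nu_i$ be the eigenvalues of $(\sqrt{b_e}k_{ef}\sqrt{b_f})$. They are also those of $(k_{ef}b_f)$, so $|\nu_i|\le\max_es_e\le C\delta$. Also $\sum_i\nu_i^2=2\sigma^2(k)$. A real orthogonal change of variables gives
\[
\|W_k\|_t^2\le\EE\exp\Big(t\sum_i\nu_i\operatorname{Re}g_i^2\Big)=\prod_i(1-t^2\nu_i^2)^{-1/2}\le e^{2t^2\sigma^2(k)}\le C .
\]
Since $W_k$ has constant term $1$, it follows that $\|W_k-1\|_t^2\le C\sigma^2(k)$. The first claim now follows from $W_k-W_{k'}=W_{k'}\dm(W_{k-k'}-1)$, \eqref{eq:wick} and \eqref{eq:s}.

For the derivatives, $\partial_JW_k$ is the $\dm$-product of $W_k|_{z_e=0,\,e\in J}$ with a sum over partial pairings of $J$. A pair $\{e,f\}$ contributes the factor $k_{ef}$. An unpaired edge $e$ contributes the factor $\sum_{f\notin J}k_{ef}z_f$, whose squared norm is at most $Cs_e\le C\delta$. Now apply \eqref{eq:wick}.
\end{proof}

\begin{lemma}\label{lem:H}
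In the setting of Lemma~\ref{lem:ce}, let $0\le\alpha_e\le C_\Lambda$. Put
\[
k_S=\phi(S)\alpha_S,\qquad\Psi_d=\sum_{|S|=d}k_Sz_S,\qquad H=\exp\Big(\sum_{d\ge2}\Psi_d\Big).
\]
Then the kernel $k_{ef}=k_{\{e,f\}}$ for $e\neq f$ is admissible, and the coefficients of $\Psi_3$ obey the bounds of Proposition~\ref{prop:main}(ii). Moreover, $\|H\|_t\le C$ and $\|H-W_k\dm(1+\Psi_3)\|_t\le C\delta$.
\end{lemma}

\begin{proof}
Admissibility is immediate from Lemma~\ref{lem:ce}. Apply that lemma to the fractional matching $\one_S/d$, and then to $w$ together with \eqref{eq:hw}. For $d\ge2$ this gives
\begin{equation}\label{eq:k}
\max_{|S|=d}|k_S|\le(Cd)^d,\qquad\sum_{|S|=d}|k_S|b_S\le C^d\delta^{d-2},\qquad\text{and hence}\qquad\|\Psi_d\|_t^2\le d!\,C^d\delta^{d-2}.
\end{equation}
This proves the cubic bound for $D=\emptyset$. For $|D|\in\{1,2\}$, apply Lemma~\ref{lem:ce} to $(\one_D+b/\delta)/3$ and an edge of $D$.

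Next, write
\[
H=\prod_e\big(1-\phi(\{e\})\alpha_ez_e\big)\dm\frac{Z_V(\alpha z)}{Z_V(0)} .
\]
Every nonzero coefficient of $Z_V(z)/Z_V(0)$ is a ratio $Z_U(0)/Z_V(0)\le1$, and $\phi(\{e\})$ is one of these coefficients. Thus $|H_S|\le C^{|S|}$. Weighted sums of absolute values of coefficients are submultiplicative, so \eqref{eq:k} gives
\[
\|H\|_t^2\le\sum_S|H_S|(Ct)^{|S|}b_S\le\exp\Big(\sum_{d\ge2}C^d\delta^{d-2}\Big)\le C .
\]

Write $H=W_k\dm R$, where $R=\exp(\sum_{d\ge3}\Psi_d)$, and let $R_d$ be the part of $R$ of degree $d$. Then $R_1=R_2=0$, and $R_d=\Psi_d$ for $d=3,4,5$. In general $R_d$ is a combination, with coefficients at most $1$, of at most $2^d$ products $\Psi_{d_1}\dm\cdots\dm\Psi_{d_j}$ with $\sum_id_i=d$ and $j\le d/3$. By \eqref{eq:wick} and \eqref{eq:k},
\[
\|R_d\|_t^2\le d!\,(C\delta^{1/3})^d .
\]
For $6\le d\le d_0:=\delta^{-1/4}$, consecutive bounds have ratio at most $1/2$, so they sum to at most $C\delta^2$. Degrees $4$ and $5$ also contribute at most $C\delta^2$, by \eqref{eq:k}. For the remaining degrees, use $R=H\dm W_{-k}$:
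\[
\sum_{d>d_0}\|R_d\|_t^2\le2^{-d_0}\|R\|_{2t}^2\le2^{-d_0}\|H\|_{4t}^2\|W_{-k}\|_{4t}^2\le C\delta^2 .
\]
Thus $\|R-1-\Psi_3\|_t\le C\delta$ for each fixed $t$. One more use of \eqref{eq:wick} finishes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:main}]
The last assertion of (iii) follows from the others, Lemma~\ref{lem:W} and \eqref{eq:wick}. We prove the others in each case.

\smallskip\noindent\emph{Case (A).}
Take $\alpha_e=\lambda_e/(\eps_e(1-\eps_e))$. For $e=uv$ we have $\eps_e=\lambda_e\phi(\{e\})=\lambda_e\bar r_{V,u}\bar r_{V-u,v}$ and $1-\eps_e\ge\bar r_{V,u}$. So $\alpha_e\le(1+\Lambda)^3$. By \eqref{eq:L}, $L$ is exactly the polynomial $H$ of Lemma~\ref{lem:H}. It has no linear term, so $k_S=L_S=\EE\chi_S$ for $|S|=2,3$. That lemma gives everything except the comparison with $c^\wedge$.

For the comparison, put $\lambda_*=\max_e\lambda_e\le(1+\Lambda)^2\eps_*$. Let $m$ be the least number such that
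\[
|\bar r_{U,v}-\bar r_{U-x,v}|\le m\min\{\bar r_{U,v},\bar r_{U-x,v}\}
\]
for all $U$ and all distinct $v,x\in U$. By \eqref{eq:HL},
\[
\big|\bar r_{U,v}^{-1}-\bar r_{U-x,v}^{-1}\big|\le\lambda_*+m\sum_{u\ne x}\lambda_{uv}\min\{\bar r_{U-v,u},\bar r_{U-v-x,u}\}.
\]
Multiply by the larger of $\bar r_{U,v}$ and $\bar r_{U-x,v}$, and use \eqref{eq:HL} again. This gives $m\le\lambda_*+m\Lambda/(1+\Lambda)$, so $m\le(1+\Lambda)\lambda_*$. For disjoint edges $e=uv$ and $f=xx'$,
\[
\frac{\PP(e,f\in M)}{\eps_e\eps_f}=\frac{\bar r_{V-x-x',u}}{\bar r_{V,u}}\cdot\frac{\bar r_{V-u-x-x',v}}{\bar r_{V-u,v}}\in\big[(1+m)^{-4},(1+m)^4\big].
\]
Hence $|c_{ef}|\le C_\Lambda\eps_*$. For $e\sim f$, the explicit value of $c_{ef}$ gives $|c_{ef}+1|\le C_\Lambda\eps_*$.

\smallskip\noindent\emph{Case (B).}
Put $\alpha=1/(1-\eps)=1+O(1/n)$. Then $c_{ef}=-\alpha^2$ for $e\sim f$. For disjoint edges, $c_{ef}=\alpha^2\Var\Theta=O(1/n)$ by Lemma~\ref{lem:mix}. A fractional matching has total weight at most $n/2$, so (i) follows.

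Let $H$ be the polynomial of Lemma~\ref{lem:H} for activities zero and $\alpha_e=\alpha$. By Section~\ref{sec:few}, its kernel is $\alpha^2c^\wedge$ and $\Psi_3=\alpha^3T_3$. This gives (ii). Since $n^{-1/2}\le\delta$, Lemmas~\ref{lem:W} and~\ref{lem:H} give $\|H-W_c\dm(1+T_3)\|_t\le C\delta$. It remains to show that $\|L-H\|_t\le Cn^{-1/2}$.

Let $K=\alpha\sum_ez_e$. Since $\sum_eb_e\le\sqrt{nB}$, we have $\|K\|_t^2\le C\sqrt n$. Put $X=\Theta-1$. By \eqref{eq:L} and Lemma~\ref{lem:mix}, $L=\EE F_\Theta$, where
\[
F_\Theta=e^{-K}\dm\sum_{J\text{ matching}}(\alpha\Theta)^{|J|}z_J=e^{XK}\dm H(\Theta z).
\]
Because $\EE X=0$, the difference $L-H$ is the expectation of
\begin{equation}\label{eq:F}
F_\Theta-H-XK\dm H=(e^{XK}-1-XK)\dm H+e^{XK}\dm\big(H(\Theta z)-H(z)\big).
\end{equation}

Suppose $\Theta\le2$. Then $|\Theta^d-1|\le4^d|X|$, so $\|H(\Theta z)-H(z)\|_t\le|X|\|H\|_{16t}$. The part of $e^{XK}$ of degree $d$ has squared norm at most $(X^2\|K\|_t^2)^d/d!$. By \eqref{eq:wick}, the norm of \eqref{eq:F} is therefore at most
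\[
C\big(\sqrt nX^2+|X|\big)e^{C\sqrt nX^2}.
\]
Small $\delta$ forces $n$ to be large. So the first bound of Lemma~\ref{lem:mix} shows that the expectation of this quantity over $\{\Theta\le2\}$ is $O(n^{-1/2})$.

On $\{\Theta>2\}$ we use the left-hand side of \eqref{eq:F}. By the first formula for $F_\Theta$ and the second bound of Lemma~\ref{lem:mix}, the coefficient of $z_S$ in $\EE[F_\Theta;\Theta>2]$ is at most $C^{|S|+1}e^{-c_0n}$ in absolute value. So this polynomial has norm at most $Ce^{-c_0n+C\sqrt n}$. The other two terms contribute at most $Cn^{1/4}e^{-c_0n}$.
\end{proof}

\section{Analysis of the log-likelihood ratio}\label{app:ll}

Theorems~\ref{thm:prod} and~\ref{thm:log} need only be proved for small $\delta$. Indeed, their approximation bounds are otherwise trivial, and the bound $\EE T_3^2\le C\delta$ comes from \eqref{eq:k}, which does not use smallness.

To treat both kernels together, let $(k,\rho)$ be either $(c,0)$ or $(c^\wedge,\sqrt{\eps_*})$, and write $W=W_k$. Suppose $|y_e|\le\beta\le1$; the choice $\beta=1$ is always allowed. Put
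\[
\ell_e=\sum_{f<e}k_{ef}y_f,\qquad X_e=y_e\ell_e,\qquad\Sigma_e=\sum_{f\le e}b_f\ell_f^2,\qquad\Sigma=\sum_eb_e\ell_e^2,\qquad\kappa^2=\delta(\delta+\beta^2).
\]
Let $\cF_{<e}$ be generated by the $y_f$ with $f<e$. The $X_e$ are martingale differences, and $\Sigma_e$ is $\cF_{<e}$-measurable. We have $\cE=\prod_e(1+X_e)$, $T_2=\sum_eX_e$ and $\EE\Sigma=\sigma^2$.

\subsection{Approximation of the likelihood ratio}

The two theorems follow from Proposition~\ref{prop:main} and the next two results.

\begin{proposition}\label{prop:ord}
We have $\EE[(W(y)-\cE)^2e^{-2\Sigma}]\le C\kappa^2$ and $\EE[(W(y)T_3-(W\dm T_3)(y))^2]\le C\kappa^2$.
\end{proposition}

\begin{proposition}\label{prop:comp}
Let $g\in C^4(\mathbb R)$ satisfy $g(0)=g'(0)=0$, with $g''$ and $g^{(4)}$ bounded. Then
\[
\EE\Big(\sum_e\EE[g(X_e)\mid\cF_{<e}]-\sum_{f<e}\EE g(k_{ef}y_ey_f)\Big)^2\le C_g\kappa^2 ,
\]
where $C_g$ depends only on $\Lambda$, $B$ and $g$. In particular $\Var\Sigma\le C\kappa^2$.
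\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:prod}]
Take $\beta=1$. By Proposition~\ref{prop:main}, Lemma~\ref{lem:W} and \eqref{eq:wick}, we have $\|L-W\|_1^2\le C(\delta+\rho^2)$. Hence
\[
\EE\min\{1,(L-\cE)^2\}\le2\|L-W\|_1^2+2e^{2\sigma^2+2}\,\EE[(W(y)-\cE)^2e^{-2\Sigma}]+\cQ(\Sigma>\sigma^2+1)\le C(\delta+\rho^2).
\]
The excess risk is the expectation of $|L-1|$ over the event that $\one\{\cE>1\}\ne\one\{L>1\}$. On this event $|L-1|\le|L-\cE|$, so $|L-1|\le(1+L)\min\{1,|L-\cE|\}$. Cauchy--Schwarz and $\|L\|_1\le C$ finish the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:log}]
The bound $\tau\le C\beta^4$ follows from $\EE y_e^4\le\beta^2b_e$ and \eqref{eq:s}. Since $\EE\ell_e^4\le\sum_{f<e}k_{ef}^4\EE y_f^4+3(\EE\ell_e^2)^2$, we also have
\[
\tau':=\sum_e\EE X_e^4\le\tau+C\beta^2\sum_eb_es_e^2\le\tau+C\beta^2\delta .
\]
Let $\Omega$ be the event that $\max_e|X_e|\le\frac12$, $|T_3|\le\frac12$ and $\Sigma\le\sigma^2+1$. Then $\cQ(\Omega^c)\le C(\tau+\delta)$.

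Put $\cE'=\cE\cdot(1+T_3)$. On $\Omega$, Taylor's formula gives
\[
\big|\log\cE'+\tfrac12\sigma^2-T_2-T_3\big|\le\sum_e|X_e|^3+\Big|\sum_eX_e^2-\Sigma\Big|+|\Sigma-\sigma^2|+T_3^2 .
\]
The first term has mean at most $\sigma\sqrt{\tau'}$ by Cauchy--Schwarz. The second is the absolute value of a martingale with variance at most $\tau'$. The last two have means at most $C\kappa$ and $C\delta$.

It remains to compare $\log L$ with $\log\cE'$. Propositions~\ref{prop:main} and~\ref{prop:ord} give $\EE[(L-\cE')^2;\Omega]\le C(\kappa+\rho)^2$. For $|x|\le\frac12$ we have $(1+x)^{-2}\le1-2x+8x^2$, and the right-hand side is positive for all real $x$. Successive conditioning gives $\EE[e^{-8\Sigma}\prod_e(1-2X_e+8X_e^2)]\le1$. Thus $\EE[(\cE')^{-2};\Omega]\le C$. Finally, $\min\{1,|\log x|\}\le2|x-1|$ for $x\ge0$. By Cauchy--Schwarz,
\[
\EE\big[\min\{1,|\log L-\log\cE'|\};\Omega\big]\le2\,\EE\big[|L-\cE'|/\cE';\Omega\big]\le C(\kappa+\rho).
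\]
Adding these errors proves the theorem.
\end{proof}

\subsection{From multilinear to ordinary products}

\begin{lemma}\label{lem:two}
Let $K\in\cA$ be homogeneous of degree $d\le3$, and let $F\in\cA$. Put $m=\max_{1\le|J|\le d}\|\partial_JF\|_3$. Then
\[
\EE\big[(K(y)F(y)-(K\dm F)(y))^2\big]\le Cm^2\bigg[\beta^2\|K\|_1^2+\sum_{|D|<d}b_D\Big(\sum_{S\supset D}|K_S|b_{S\setminus D}\Big)^2\bigg].
\]
\end{lemma}

\begin{proof}
For $J\subset S$, let $F^{J,S}$ be $\partial_JF$ with all variables in $S$ set to zero. Expanding $F$ in the variables of $S$ gives
\[
K(y)F(y)-(K\dm F)(y)=\sum_SK_S\sum_{\emptyset\ne J\subset S}y_{S\setminus J}\,y_J^2\,F^{J,S}(y).
\]
Put $\xi_e=y_e^2-b_e$, so that $\EE\xi_e=0$ and $\EE\xi_e^2\le\beta^2b_e$. Substitute $y_J^2=\sum_{I\subset J}\xi_Ib_{J\setminus I}$, and collect the terms with given $I$ and $I'=S\setminus J$. The difference becomes $\sum_{I,I'}\xi_Iy_{I'}F_{I,I'}(y)$. With $D=I\cup I'$, the polynomial $F_{I,I'}$ involves no variable of $D$, and
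\[
\|F_{I,I'}\|_3\le m\sum_{S\supset D}|K_S|b_{S\setminus D}.
\]
Expand each $F_{I,I'}$ in monomials $y_{I''}$. Terms with different unions $I\cup I'\cup I''$ are orthogonal. At most $3^j$ terms share a given union of size $j$. So the second moment is at most
\[
\sum_{I,I'}3^{|D|}\beta^{2|I|}b_D\|F_{I,I'}\|_3^2 .
\]
If $|D|=d$, then $I=J$ is nonempty, which supplies the factor $\beta^2$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:ord}]
The second bound is Lemma~\ref{lem:two} with $K=T_3$ and $F=W$, combined with Lemma~\ref{lem:W} and Proposition~\ref{prop:main}(ii).

For the first, number the edges $1,2,\dots$ in order. Let $W^{(e)}$ be $W$ with all variables after $e$ set to zero, so that $W^{(0)}=1$. Regarding $\ell_e$ as a polynomial, we have $W^{(e)}=W^{(e-1)}+z_e(\ell_e\dm W^{(e-1)})$. Put
\[
u_e=\ell_eW^{(e-1)}(y)-(\ell_e\dm W^{(e-1)})(y).
\]
Lemmas~\ref{lem:two} and~\ref{lem:W} give $\EE u_e^2\le C\delta(\beta^2s_e+s_e^2)$. By \eqref{eq:s}, $\sum_eb_e\EE u_e^2\le C\kappa^2$.

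The difference $D_e=W^{(e)}(y)-\prod_{f\le e}(1+X_f)$ satisfies $D_0=0$ and $D_e=D_{e-1}+y_e(\ell_eD_{e-1}-u_e)$. Therefore
\[
\EE[D_e^2\mid\cF_{<e}]\le D_{e-1}^2e^{2b_e\ell_e^2}+2b_eu_e^2 .
\]
Multiply by $e^{-2\Sigma_e}$, take expectations, and sum over $e$.
\end{proof}

\subsection{Concentration of the compensators}

\begin{proof}[Proof of Proposition~\ref{prop:comp}]
Put $g_e(x)=\EE g(y_ex)$ and $F=\sum_eg_e(\ell_e)$. Then $F$ is the first sum in the statement. We have $g_e(0)=g_e'(0)=0$, and both $|g_e''|$ and $|g_e^{(4)}|$ are at most $C_gb_e$.

\emph{Mean.} Let $U$ and $U'$ be independent, bounded and centered. The function $x\mapsto\EE g_e(x+U')-g_e(x)$ has second derivative bounded by $C_gb_e\EE U'^2$. Hence
\[
|\EE[g_e(U+U')-g_e(U)-g_e(U')]|\le C_gb_e\,\EE U^2\,\EE U'^2 .
\]
Adding the terms of $\ell_e$ one at a time gives
\[
\Big|\EE g_e(\ell_e)-\sum_{f<e}\EE g_e(k_{ef}y_f)\Big|\le C_gb_es_e^2 .
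\]
By \eqref{eq:s}, the sum of these errors over $e$ is at most $C_g\delta\le C_g\kappa$.

\emph{Variance.} Let $F_f$ be $F$ with $y_f$ replaced by zero. Since $|g_e'(x)|\le C_gb_e|x|$,
\[
|F-F_f|\le C_g|y_f|\sum_{e>f}b_e|k_{ef}|\big(|\ell_e-k_{ef}y_f|+\beta\big).
\]
Each $\ell_e-k_{ef}y_f$ is independent of $y_f$ and has second moment at most $C\delta$. The Efron--Stein inequality now gives
\[
\Var F\le\sum_f\EE(F-F_f)^2\le C_g(\delta+\beta^2)\sum_fb_fs_f^2\le C_g\kappa^2 .
\]
The statement about $\Sigma$ is the case $g(x)=x^2$.
\end{proof}

\section{Proofs for the limit laws and the threshold}

We keep the notation of Appendix~\ref{app:ll}, with $k=c$ and $\beta=1$.

\begin{proof}[Proof of Theorem~\ref{thm:limit}]
Fix $u\in(0,1)$, and define $\psi_u$ by $|1+x|^u=1+ux+x^2\psi_u(x)$ and $\psi_u(0)=u(u-1)/2$. This function is continuous and vanishes at infinity. Put $I=\int\psi_u\,d\Gamma$. The exponential formula for Poisson processes gives $\EE L_\Gamma^u=e^I$. We show that $\EE L^u\to e^I$.

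First, we claim that
\begin{equation}\label{eq:conv}
\sum_e\EE[X_e^2\psi_u(X_e)\mid\cF_{<e}]\longrightarrow I\qquad\text{in probability.}
\end{equation}
For a smooth compactly supported function in place of $\psi_u$, this follows from Proposition~\ref{prop:comp}. Approximating $\psi_u$ uniformly within $r$ changes the two sides by at most $r\Sigma$ and $r\Gamma(\mathbb R)$. This proves the claim. We also have
\begin{equation}\label{eq:small}
\EE\sum_e(b_e\ell_e^2)^2\le C\delta\sum_eb_es_e\longrightarrow0 .
\end{equation}

Let $\tilde X_e=X_e$ if $\Sigma_e\le\sigma^2+1$ and $b_e\ell_e^2\sup|\psi_u|\le\frac12$, and let $\tilde X_e=0$ otherwise. This condition is $\cF_{<e}$-measurable. By \eqref{eq:small} and $\Var\Sigma\to0$, it holds for all $e$ with probability tending to one. Put $\tilde\cE=\prod_e(1+\tilde X_e)$. Then $\EE\tilde\cE^2\le e^{\sigma^2+1}$, and $L-\tilde\cE\to0$ in probability by Theorem~\ref{thm:prod}.

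Put $a_e=\EE[\tilde X_e^2\psi_u(\tilde X_e)\mid\cF_{<e}]$. Then $\EE[|1+\tilde X_e|^u\mid\cF_{<e}]=1+a_e$, so
\[
\EE\Big[|\tilde\cE|^u\prod_e(1+a_e)^{-1}\Big]=1 .
\]
We have $|a_e|\le\frac12$, and $\sum_e|a_e|$ is bounded. So $\prod_e(1+a_e)^{-1}$ is bounded. By \eqref{eq:conv} and \eqref{eq:small}, it tends to $e^{-I}$ in probability. Both $|\tilde\cE|^u$ and $L^u$ are uniformly integrable. It follows that $\EE|\tilde\cE|^u\to e^I$, and then that $\EE L^u\to e^I$.

The variables $L$ are tight. Every subsequential limit has the same moments of orders $u\in(0,1)$ as $L_\Gamma$. These moments determine a law on $[0,\infty)$, by uniqueness of the two-sided Laplace transform. Hence $L$ converges to $L_\Gamma$, and $1-\TV(\cP,\cQ)=\EE\min\{1,L\}$ converges as stated.

If $\Gamma$ has an atom at $-1$, then $L_\Gamma=0$ with positive probability. Otherwise $\log L_\Gamma$ is infinitely divisible, and its L\'evy measure is the image of the intensity of $\Pi$ under $x\mapsto\log(1+x)$. So $\log L_\Gamma$ is Gaussian exactly when $\Gamma$ is concentrated at zero. This is equivalent to $\tau=\int x^2\,d\Gamma_n\to0$.
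\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:thr}]
We have $\Delta=2\sum_eb_e^2+2\sum_{f<e,\,f\sim e}b_eb_f$, and $|c_{ef}|\ge1$ for $e\sim f$. The second hypothesis and \eqref{eq:s} therefore give $\sigma^2\asymp\Delta$. By passing to subsequences, we may assume that $\Delta$ has a limit in $[0,\infty]$.

If the limit is finite, then $\delta\to0$, and $\Gamma_n\to\Gamma$ along a further subsequence. Since $\EE L_\Gamma=1$, the limiting risk is positive. It equals one exactly when $L_\Gamma=1$ almost surely. This happens exactly when $\Gamma=0$, that is, when $\Delta\to0$.

Suppose $\Delta\to\infty$. Fix $B$ and put $a=(B/\Delta)^{1/4}$. Independently for each edge, keep $Y_e$ with probability $a$, and otherwise resample it from $\bar Q_e$. This preserves $\cQ$. It turns $\cP$ into the planted model $\cP'$ with edge laws $aP_e+(1-a)\bar Q_e$ and $aQ_e+(1-a)\bar Q_e$. The new scores are $ay_e$. So the new model has $\Delta=B$, and it has $\delta\to0$ by the first hypothesis.

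On the common support of the measures $\Gamma_n$, the function $\psi_{1/2}$ is at most a negative constant that does not depend on $B$. Apply Theorem~\ref{thm:limit} along subsequences, and use $\min\{1,x\}\le\sqrt x$. For some $c_1>0$ independent of $B$, we obtain
\[
\limsup\big(1-\TV(\cP,\cQ)\big)\le\limsup\big(1-\TV(\cP',\cQ)\big)\le e^{-c_1B}.
\]
Now let $B\to\infty$.
\end{proof}

\section{Proofs for the complete graph}

When all $b_e$ equal $b$, we have $\Delta=n(n-1)^2b^2$ and $\delta=(1+\sqrt\Delta)n^{-1/2}$. Also $\eps\le1/(n-1)$.

\begin{proof}[Proof of Corollary~\ref{cor:er}]
Here $y_e=\beta(A_e-q)$ and $b=\beta\eps(1-q)$. Since $\Delta\le3\sigma_n^2$, we have $b\le Cn^{-3/2}$. This gives the bound on $\beta$ when $q\le\frac12$. When $q>\frac12$, the bound follows from $\beta\le2\eps$.

Apply Theorem~\ref{thm:log} in case (B) with the wedge kernel. Then $T_2=-\beta^2\check P_2$, $\sigma=\sigma_n$ and $T_3=\beta^3(2\check S_3+\check P_3+2\check K_3)$. The error is at most $C(\beta^2+n^{-1/2})$. The triangle term has variance $O(n^3b^3)=O(n^{-3/2})$ and can be dropped.
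\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:iid} and the examples]
Part (i) is Theorem~\ref{thm:thr}. For (ii), pairs of disjoint edges contribute mass $O(n^2b^2)\to0$ to $\Gamma_n$, by Proposition~\ref{prop:main}(i). The $3\binom n3$ adjacent pairs have $c_{ef}\to-1$, and they give the stated limit.

For (iii), take $\lambda=\infty$, so that $\eps\sim1/n$. Let $\pi'$ be the law of $\max\{U,n^{-1/4}\}$ for $U\sim\pi$. The measure $\sqrt2s\,n^{-3/2}x^{-2}\pi'(dx)$ has mass $o(1)$ and first moment $o(\eps)$. Add one atom at a point $(1+o(1))\eps$ to obtain a probability measure $\bar Q$ with mean $\eps$. Take $P(dx)=x\bar Q(dx)/\eps$ and $Q(dx)=(1-x)\bar Q(dx)/(1-\eps)$. Then $y_e=Y_e-\eps$, and the hypotheses of (ii) hold with the given $s$ and $\pi$.

The first example is (ii) with $\pi$ the point mass at $\beta_0$. In the second, put $g=dP/dQ$. Then $b+\eps^2=\eps^2\EE_Q[g^2/(1-\eps+\eps g)]$ and $\EE_Qg^2=e^{m^2}$. Tilting $Q$ by $g^2$ gives $\cN(2m,1)$, under which $\eps g\to0$ in probability. So $b\sim\eps^2e^{m^2}$, and $\pi$ is the point mass at zero. In the third example, $|y_{ij}|=O(n^{-1/2})$ and $b_{ij}\sim\gamma^2n^{-3/2}/f(i/n,j/n)$ uniformly. Thus $\tau\to0$ and $\sigma^2=\Delta/2+o(1)\to s^2$, and Theorem~\ref{thm:limit} applies.
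\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:amb}]
Constants in this proof may depend on $p$. Put $\tilde y_e=\eps(A_e-p)/p=O(1/n)$, with variance $\tilde b=\eps^2(1-p)/p$. Then $\tilde L=\sum_J\PP(J\subset M)\eps^{-|J|}\tilde y_J$. By \eqref{eq:L}, this is the value at $\tilde y$ of $\prod_e(1+z_e)\dm L((1-\eps)z)$.

For the variances $b_e=n^{-3/2}$, Proposition~\ref{prop:main} gives $\|L\|_2\le C$. The polynomial $L-1$ has no terms of degree below two. So for the variances $\tilde b$ we have $\|L-1\|_2\le Cn^{3/2}\tilde b\le Cn^{-1/2}$. For these variances we also have $\|\prod_e(1+z_e)\|_2\le C$. By \eqref{eq:wick},
\[
\EE\Big(\tilde L-\prod_e(1+\tilde y_e)\Big)^2\le\frac Cn .
\]
Finally, Taylor's formula gives $\sum_e\log(1+\tilde y_e)=\sum_e\tilde y_e-\frac12\binom n2\tilde b+O_\PP(1/n)$. This quantity is $O_\PP(1)$, so we may take logarithms in the approximation of $\tilde L$.
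\end{proof}

\end{document}
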